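# Fault-Tolerant Neural Networks with Doubly Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many unreliable neurons are needed to replace one reliable gate? Zlokapa *et al.* showed that polylogarithmically many suffice under synaptic failure and Gaussian noise. For Boolean gates, the logarithmic overhead of von Neumann's method has remained the best general bound. Here we show that a circuit of $N$ gates on $n$ inputs can be simulated by $N(\log\log N)^{O(1)}+O(n\log n)$ noisy neurons of bounded fan-in and bounded amplitude, at any fixed noise strength. The same bound holds for noisy Boolean gates, where the term $n\log n$ is known to be necessary. The construction closes the wires of the circuit into overlapping rings, so that an error can go undetected only if it is accompanied by a large tree of further faults.

## I. Introduction

A computer built from unreliable parts must spend some of those parts on correcting the others. Von Neumann [1] did this by replacing each wire with a bundle of copies and restoring the bundle after every gate. Dobrushin and Ortyukov [2] and Pippenger [3] made his argument rigorous and established its cost:

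> **Logarithmic Overhead.** A circuit of $N$ gates can be simulated with error probability $\epsilon$ by $O(N\log(N/\epsilon))$ gates that fail independently with a probability below a fixed threshold.

The logarithm cannot always be avoided, since the parity of $n$ bits requires $\Omega(n\log n)$ noisy gates [4,5]. That bound, however, counts only the cost of reading the inputs. It does not say whether the interior of a computation needs the same protection.

Several works have gone beyond repetition. Pippenger [3] obtained constant overhead for almost all functions, whose circuits are exponentially large. Spielman [6] computed on Reed–Solomon codewords, achieving very small error with polylogarithmic overhead. Romashchenko [7] made the space overhead sublogarithmic, with the product of space and time overheads still logarithmic. Anshu *et al.* [8] recently used tensor codes to withstand adversarial faults, at a larger cost. We know of no published simulation of arbitrary circuits, or arbitrary formulas, with $o(\log N)$ overhead in size.

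Zlokapa *et al.* [9] posed the problem for neurons. In their model each synapse fails with probability $p$, each output suffers Gaussian noise of standard deviation $\sigma$, and fan-in is bounded. Using the grid code, they showed that a formula of $N$ gates can be simulated by $O(N\,\mathrm{polylog}(N/\epsilon))$ neurons when $p$ and $\sigma$ lie below thresholds.

We work in this model with feedforward networks of step neurons. On inputs $y_i$, a neuron outputs
$$\mathbf 1\Big[\sum_i w_is_iy_i>\theta\Big]+\xi ,\qquad w_i=\pm1 .$$
Each $s_i$ is $0$ with probability $p$ and $1$ otherwise, $\xi\sim\mathcal N(0,\sigma^2)$, and all these variables are independent. Input bits arrive on noiseless lines and are read through failing synapses. Fan-out is unrestricted. Since any one neuron may err, the answer is left encoded, to be read by a fixed majority vote over $O(\log(N/\epsilon))$ wires. A wire is a constant-size group of neurons (Sec. II A).

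We will prove the following result. Logarithms are to base two, $N\ge4$, and $\epsilon\le1/4$.

> **Fault-Tolerance with Doubly Logarithmic Overhead.** There is an absolute constant $c$ with the following property. Fix any $p<1$ and $\sigma\ge0$, and write $L=\log(N/\epsilon)$. Every Boolean circuit with $N$ two-input gates and $n$ inputs can be simulated, with error probability at most $\epsilon$ on every input, by
> $$O\!\left(N(\log L)^c+n\log(n/\epsilon)+2^{(\log L)^c}\right)\tag{1}$$
> faulty neurons. The fan-in and the implied constant depend only on $p$ and $\sigma$. Fan-in two suffices when $p$ and $\sigma$ lie below absolute thresholds. The same bound holds for Boolean gates that fail independently with a probability below an absolute threshold.

The last term of Eq. (1) is at most $N$ whenever $\log L\le(\log N)^{1/c}$. For large $N$ this includes every $\epsilon\ge2^{-\mathrm{polylog}\,N}$, and the overhead per gate is then $(\log\log N)^{O(1)}$. For smaller $\epsilon$ one can also use the bound $O(NL)$, which follows from Lemmas 1 and 2 below.

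The main obstacle is the wiring. Gates can be applied cheaply to many jointly encoded bits, but the bits must be regrouped between gates, and a standard routing network costs a factor $\log N$. We instead send each bit over an unprotected link and add links that close these into rings. Detours around cycles are a familiar defense against link failures [10,11], and local checks on a graph go back to Tanner [12]. The new ingredient is a sequence of hashes circulated on the rings. Each level forces the faults concealing an error to branch, while the hashes grow only linearly in length. Thus $O(\log L)$ levels force $L$ faults.

The paper is arranged as follows. Section II reduces the theorem to a deterministic statement and introduces encoded blocks. Section III constructs a reliable permutation of encoded bits. Section IV builds arbitrary circuits from it, and Sec. V concludes. Appendix A shows how to load the input.

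## II. From faulty neurons to reliable blocks

We first turn neurons into Boolean gates (Sec. II A). We then remove probability from the problem (Sec. II B) and describe the code on which we compute (Sec. II C). Throughout, a faulty gate may output either bit, and all its readers see the same bit.

### A. Gates from neurons

Call a neuron *on* if its noisy output exceeds $1/2$. A *wire* is a group of $d$ neurons, with $d$ odd, and it carries a 1 if most of them are on. An input line can serve as all $d$ members of a wire. The next lemma is the usual amplification by replication (compare Ref. [13]).

**Lemma 1.** *For all $p<1$, $\sigma\ge0$ and $\delta>0$, there are a width $d$ and a constant-size network that computes the NAND of two wires, whatever their real values, outside an event of probability at most $\delta$. This event depends only on the network's own synapses and noise.*

*Proof.* We use three layers.

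1. Each of the $2d$ incoming neurons is read by $u$ single-synapse neurons of threshold $1/2$.
2. Each incoming wire gets $u$ neurons that sum its $du$ readers, with threshold $(1-p)^2du/2$. If $a$ members of the wire are on, the sum has mean $(1-p)^2au$, which is $\Omega(u)$ away from the threshold.
3. Each of $d$ output neurons sums the $2u$ neurons of the second layer and fires if the sum is below $3(1-p)u/2$.

Each sum has independent sub-Gaussian terms. The probability that some sum falls on the wrong side of its threshold, for some pattern of incoming on-states, is therefore $O_d(u)e^{-\Omega(u)}$. Otherwise every output neuron emits the NAND plus noise. Each is then correctly on or off, independently, with a fixed probability above $1/2$. Take $d$ large and then $u$ large. ∎

For small $p$ and $\sigma$, take $d=1$ and use two readers and one output neuron, which fires if their sum is below $3/2$. This network has fan-in two. It errs only if a synapse fails or some $|\xi|\ge1/4$.

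It now suffices to prove the theorem for Boolean gates. We use the classical construction in the following form.

**Lemma 2** ([1–3]). *Let gates fail independently with a probability below an absolute threshold. For every $K\ge1$, a circuit of $S$ gates can be simulated by $O(KS)$ faulty gates, with each output replaced by a bundle of $O(K)$ wires. Outside an event of probability at most $S2^{-K}$, determined by the set of faulty gates, the majority of every output bundle is correct on every input.*

In Pippenger's proof each gate becomes $O(K)$ copies followed by a constant-depth restoring stage. This unit works unless a constant fraction of its gates fail, and a Chernoff bound gives the stated probability.

### B. Reduction to local fault bounds

Fix an integer $h\ge2$, which will be about $\log L$. Call a quantity *small* if it is at most $h^{O(1)}$, and *moderate* if it is at most $2^{h^{O(1)}}$. All implied constants are absolute. Both classes are closed under products, and the logarithm of a moderate quantity is small.

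We build circuits from two kinds of *components*: gates, and *input modules*, which are subcircuits that read only input lines. A faulty module may output any bits. A *region* is a designated set of components, and regions may overlap.

**Proposition 3.** *Let $1\le f\le2^h$, and let a circuit have $N\le2^{2^h}$ gates and $n\le2N$ inputs. There is a circuit with $2f-1$ outputs such that:*

1. *It has $N\cdot\mathrm{small}+\mathrm{moderate}$ gates, together with input modules of moderate size whose total size is $O(fn)+\mathrm{moderate}$.*
2. *It has at most $N\cdot\mathrm{moderate}$ regions, each with moderately many components.*
3. *If every region contains fewer than $f$ faulty components, the majority of its outputs equals the output of the given circuit.*

*Proof of the theorem from Proposition 3.* Discard unused inputs, so that $n\le2N$. Let $h=\lceil\log L\rceil+4$. Choose $K=h^{O(1)}$ large enough that every moderate quantity in the proposition is at most $2^{K/8}$. Set $f=\lceil8L/K\rceil+1\le2^h$.

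Represent each wire by a bundle, whose value is by definition its majority. For each gate, apply Lemma 2 to the circuit of size $O(K)$ that takes the majorities of the incoming bundles and then applies the gate. Apply Lemma 2 directly to each input module. The components are now faulty independently, each with probability at most $2^{-K/2}$.

A given region contains $f$ faulty components with probability at most $(2^{K/8}2^{-K/2})^f\le2^{-2L-K/4}$. The probability that any region does so is at most $\epsilon/2$. Compute the final majority by one more use of Lemma 2, with bundles of size $O(L)$ and error at most $\epsilon/2$.

The total size is $N\cdot\mathrm{small}+\mathrm{moderate}+O(Kfn)$. Finally, $Kfn=O(nL+NK)$ and $nL\le n\log(n/\epsilon)+N$. This gives Eq. (1). ∎

The rest of the paper proves Proposition 3. We declare regions as we go and assume that each has fewer than $f$ faults.

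### C. Computing on encoded blocks

We use Spielman's bivariate code [6]. Let $q=2^{c'h}$ for a large integer constant $c'$, and let $\mathbb F$ be the field of $4q$ elements. Fix $H\subset\mathbb F$ of size $q$, and put $b=q^2$.

A *block* is a table indexed by $\mathbb F\times\mathbb F$ that agrees, outside fewer than $f$ rows, with a polynomial of degree less than $q$ in each variable. This polynomial is unique. Its $b$ values on $H\times H$ are the *contents* of the block.

A Reed–Solomon word of length $4q$ can be encoded, tested for membership, or corrected for $f$ errors by $q\cdot\mathrm{small}$ gates [6,14]. Indeed, for our choice of $q$ the key equation costs only $O(q)$ gates, and the rest is fast evaluation and interpolation. Each gadget below therefore has $b\cdot\mathrm{small}$ gates. We declare each instance a region.

*Constants.* Hard-wire the table.

*Multiplication and NAND.* One unit per column decodes that column of both operands, multiplies their values on $H$, and re-encodes. Outside fewer than $f$ columns, the result is a polynomial whose rows have degree at most $2q-2$. One unit per row then decodes its row, evaluates it on $H$, and re-encodes with degree less than $q$. The output is a block containing the entrywise product. Using $1+xy$ in place of $xy$ gives NAND.

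*Reading.* An unprotected decoder puts the contents on $b$ ordinary wires. It is correct if it has no faults.

*Writing.* This gadget follows the idea of verifiable secret sharing [15]. Given $b$ ordinary wires, encode the $q$ rows and then the $4q$ columns, using a separate unit for each. Call the resulting table $Z$. One unit per row tests whether that row of $Z$ is a codeword. A final unit for each row reads all $4q$ test bits. It decodes its row if they are all 1, and outputs zeros otherwise.

Without faults this writes the given bits. With fewer than $f$ faults it still produces *some* block. This is clear if a test bit is 0. Otherwise at least $q$ rows of $Z$ are codewords, and we can interpolate a polynomial through $q$ of them. Every column produced by a fault-free unit agrees with this polynomial, so the final units decode to it. We finish by raising the contents to the power $4q-1$, which turns them into bits.

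Now let $V$ be a set of *vertices* whose size is a multiple of $b$, and store arrays indexed by $V$ in blocks. The gadgets provide two operations.

- **Local computation.** All vertices run the same Boolean circuit on their own entries, possibly with different hard-wired bits. This is exact and has small cost per gate per vertex.
- **Links.** For a permutation $\pi$ of $V$, read an array, rewire it by $\pi$, and write it. This sends one bit along each *edge* from its tail $v$ to its head $\pi(v)$, at small cost per edge.

An edge is *faulty* in a given procedure if a reading or writing gadget that it uses there contains a fault. All other edges deliver their bits correctly. Each faulty gate makes at most $b$ edges faulty. To *guard* a set of edges is to declare all their reading and writing gadgets one region. A guarded set thus has fewer than
$$F:=fb$$
faulty edges.

## III. Fault-tolerance for the wiring

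We now make links exact. We arrange them into rings (Sec. III A), detect their errors (Sec. III B), and build a reliable channel for sparse messages (Sec. III C). Section III D combines these steps.

### A. Closing links into rings

Let $t$ be the least integer with $2^{t-1}\ge F$, and put
$$\ell=4t,\qquad R=\ell t^2 .$$
All three numbers are small. A $d$-regular graph of girth at least $\gamma$ exists on $d^{O(\gamma)}$ vertices [16]. We can therefore choose a $2(\ell-1)$-regular graph $\Gamma$ of moderate size and girth greater than $4R+2$. Orient it so that every node has $\ell-1$ incoming and $\ell-1$ outgoing arcs.

A *color* is a pair $i=(\lambda,a)$, where $0\le\lambda\le R$ is its *layer* and $a\in\Gamma$. Each color names a permutation $\pi_i$ of $V$. Those of layer 0 are the arbitrary permutations that we wish to apply.

For $\lambda\ge1$, the *relation* $(\lambda,a)$ is a list of $\ell$ colors: first the colors $(\lambda-1,a')$ for the out-neighbors $a'$ of $a$, and then $(\lambda,a)$ itself. Define $\pi_{(\lambda,a)}$ so that the permutations in this list compose to the identity.

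Following a relation from any vertex gives a closed walk of $\ell$ edges, called a *ring*. Edges of different colors are regarded as distinct. Consecutive edges of a ring meet at a *corner*. An edge lies on one ring for each relation that contains its color. It thus lies on at most $\ell$ rings, and on at least $\ell-1$ unless its layer is $R$.

A *step* passes from an edge to another edge on a common ring. It changes the layer by at most one.

The incidence graph of colors and relations has girth greater than $4R+2$. To see this, contract each relation with its own color. The resulting graph maps to $\Gamma$ by $(\lambda,a)\mapsto a$, and this map is injective on the edges at each node, so the graph has no short cycle. The incidence graph of edges and rings maps in the same way to that of colors and relations. Hence the edges within $R$ steps of a given edge, together with their rings, form a tree in which no color or relation is repeated.

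### B. Detecting errors

Fix a field $\mathbb E$ of characteristic two and moderate size. Assign distinct elements of $\mathbb E$ to the incidences between colors and relations. Write $\alpha_{e,C}$ for the element thus attached to an edge $e$ on a ring $C$.

The procedure has levels $j=1,\dots,t$. At level $j$, each edge contributes a *piece* of $j$ field elements to each of its rings. The piece starts at the tail of that edge and is passed once around the ring. Each corner records what it receives, except that the starting corner keeps the original and compares it with what returns.

The $\ell$ pieces held at a corner, in ring order from a fixed position, are the coefficients of a polynomial of degree less than $\ell j$. We call this polynomial the corner's *view*.

At level 1, an edge of layer 0 contributes its data bit, and all other edges contribute zero. The head of a layer-0 edge takes the piece received from that edge on one fixed ring as its *tentative value*, reading any nonzero element as 1.

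To pass to level $j+1$, each end of an edge $e$ forms the hash
$$P(X)=\sum_{C\ni e}(X-\alpha_{e,C})\,y_C(X),\tag{2}$$
where $y_C$ is its level-$j$ view of $C$. Fix $\ell$ disjoint groups of $j+1$ points of $\mathbb E$, and assign a different group to each ring through $e$. The tail contributes to each ring the values of its hash on the corresponding group. The head compares the pieces it receives from $e$ with the values of its own hash.

The edge $e$ raises an *alarm*, known at its head, if such a comparison fails or if a piece returning along $e$ differs from its original. The whole procedure consists of links and local computation, at small cost per edge.

Let $\Delta^j_{e,C}$ be the difference between the level-$j$ views of $C$ at the two ends of $e$. Four facts follow.

- **(D1)** On every ring, $\sum_{e\in C}\Delta^j_{e,C}=0$, by telescoping.
- **(D2)** If $e$ is not faulty and raises no alarm, then every $\Delta^j_{e,C}$ is zero.
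- **(D3)** Suppose that $j<t$, that $e$ has layer less than $R$ and raises no alarm, and that $\sum_C(X-\alpha_{e,C})\Delta^j_{e,C}\ne0$. Then $\Delta^{j+1}_{e,C}\ne0$ for at least three rings $C$.
- **(D4)** If no ring through $e$ contains a faulty edge, then $e$ raises no alarm.

For (D3), the two hashes differ by a nonzero polynomial of degree at most $\ell j$. It vanishes on at most $\ell j/(j+1)$ whole groups, so it is nonzero on at least $\ell/(j+1)\ge4$ groups. At most one group has no ring. As there is no alarm, the head's view contains the values of its own hash, and so differs from the tail's view on at least three rings. For (D4), all corners of each ring through $e$ hold the same view at every level, so every comparison at $e$ succeeds.

The hash is barely longer than one view, so errors on different rings can cancel in it. The next lemma shows that they cannot cancel for long.

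**Lemma 4.** *Suppose that the tentative value of a layer-0 edge $e_0$ is wrong and that no edge within $R$ steps of $e_0$ raises an alarm. Then at least $2^{t-1}$ edges within $R$ steps of $e_0$ are faulty.*

*Proof.* Root the tree of edges and rings at $e_0$. Call an edge $e\ne e_0$ a *level-$j$ witness* if $\Delta^j_{e,C}\ne0$ for its parent ring $C$. Witnesses are faulty by (D2). By (D1), if an edge has a nonzero level-$j$ difference on a child ring, then that ring contains a level-$j$ witness. In particular, $e_0$ has a child that is a level-1 witness.

We claim that a level-$j$ witness $e_1$ with $j<t$ has two descendants within $\ell j$ steps that are siblings and are witnesses of level $j$ or $j+1$. We will need this only at depths where all edges involved are fewer than $R$ steps from $e_0$, and so have layer less than $R$.

If the sum in (D3) is nonzero at $e_1$, at least two child rings have nonzero differences at level $j+1$, and the claim follows.

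Suppose instead that the sum is zero. The term of the parent ring $C_0$ is nonzero, so some child ring has a nonzero level-$j$ difference. If two children are level-$j$ witnesses, the claim again follows. Otherwise exactly one child $e_2$ is a level-$j$ witness, and its ring $C_1$ is the only child ring with a nonzero difference. By (D1), $\Delta^j_{e_2,C_1}=\Delta^j_{e_1,C_1}$. Hence
$$(X-\alpha_{e_1,C_0})\,\Delta^j_{e_1,C_0}=(X-\alpha_{e_1,C_1})\,\Delta^j_{e_2,C_1}.$$

Repeat the argument at $e_2$. If the last case occurs $s$ times in succession, then
$$\Delta^j_{e_1,C_0}\prod_{r=1}^{s}(X-\alpha_{e_r,C_{r-1}})=\Delta^j_{e_{s+1},C_s}\prod_{r=1}^{s}(X-\alpha_{e_r,C_r}).\tag{3}$$
The $2s$ linear factors are distinct, because no color or relation repeats in the tree. The product on the right therefore divides $\Delta^j_{e_1,C_0}$, a nonzero polynomial of degree less than $\ell j$. Thus $s<\ell j$, which proves the claim.

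Apply the claim in $t-1$ rounds, each time to all witnesses found in the previous round. The level rises by at most one per round, and the depth never exceeds $1+\ell(t-1)^2<R$. We obtain $2^{t-1}$ witnesses in disjoint subtrees. ∎

### C. Delivering sparse messages

Alarms are rare, which lets many detours share the same links. Call an edge *active* if the bit that it must deliver is 1.

**Lemma 5.** *Let $g\ge5$ be a moderate prime, and let $g^5$ permutations of $V$ be given. At small cost per edge, and using $g^5$ auxiliary permutations, one can send a bit from the head to the tail of every edge with the following guarantee. Each edge $e$ has a fixed set of moderately many edges, its* zone*. The bit of $e$ is delivered correctly whenever its zone contains fewer than $g/20$ active edges and fewer than $g/20$ faulty edges.*

Applying the lemma to the inverse permutations sends bits from tails to heads.

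*Proof.* The colors and rings in this proof are separate from those of Sec. III A.

*Geometry.* Label the given permutations by colors $(\tau,a)\in\mathbb F_g\times\mathbb F_g^4$, and call $\tau\in\{0,\dots,g-1\}$ the *class*. For $\beta\in\mathbb F_g$, put $u_\beta=(1,\beta,\beta^2,\beta^3)$. A *line* is a set $\{(\tau,a+\tau u_\beta):\tau\in\mathbb F_g\}$. There are $g^5$ lines. Each color lies on $g$ of them, and any two of these share only that color.

Give each line an auxiliary permutation, the inverse of the composition of its permutations in order of class. This closes the line into rings of $g+1$ edges. We need one fact:

> $(*)$ If $i\ne i'$ are colors, at most two lines through $i$ meet a line through $i'$ in a color other than $i$.

To prove it, write $i=(\tau_0,a)$ and $i'=(\tau',a')$. Suppose that their lines of directions $u_\beta$ and $u_\gamma$ meet in class $\tau\ne\tau_0$. Then
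$$a-a'=(\tau-\tau')u_\gamma-(\tau-\tau_0)u_\beta .$$
The coefficient of $u_\beta$ is nonzero. This holds even if $\beta=\gamma$, since otherwise $i=i'$. Any four directions are linearly independent, so $a-a'$ has at most one expansion with at most two nonzero terms. This leaves at most two values of $\beta$.

*Procedure.* A *packet* names a line and a class of origin, using $O(\log g)$ bits. Each use of an edge carries at most one packet. We use the classes $0,\dots,g-1$ in order, then the auxiliary edges, and then the classes $0,\dots,g-1$ again.

After class $\tau$ is first used, each vertex examines the edges of that class whose head it is. If at most $g$ are active, it launches one packet on each of the $g$ rings through each active edge. Otherwise it launches none.

Vertices forward packets along their lines. They discard a packet that arrives on a color not belonging to its line. If several packets request the same use of an edge, all are discarded.

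Just before class $\tau$ is used for the second time, packets with origin class $\tau$ stop. An undisturbed packet has then reached the tail of its own edge without crossing that edge. The tail outputs 1 for an edge if more than $g/2$ stopped packets have lines through its color.

Each stage selects, groups, counts and places short records. By Batcher's sorting network [17], it takes a local circuit whose size is a small multiple of the number of incoming and outgoing edges. The at most $g^2$ new packets fit within this bound, since a class has $g^4$ colors. The cost per edge is therefore small.

*Correctness.* The zone of $e$ consists of all rings that share an edge with a ring through $e$, together with the edges of the same class and head as $e$. Regard any packet leaving a faulty edge as *forged*. A faulty edge is used at most twice, so it forges at most two packets. A forged packet that is not discarded stays on one ring through that edge.

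If $e$ is inactive, every packet counted for it was forged on one of its rings. There are fewer than $g/10$ of these.

If $e$ is active, of color $i$, its $g$ packets are launched. They can be lost in three ways.

- A faulty edge lies on the route of at most one of them.
- A forged packet collides with at most two of them, by $(*)$ applied to any color $i'\ne i$ on its line.
- The packets of an active edge of another color collide with at most two of them in total, again by $(*)$.

Packets launched from color $i$ cause no losses. On different lines they share only color $i$, which they never use. On the same line, different edges of color $i$ have edge-disjoint rings.

Every edge responsible for a loss lies in the zone. Fewer than $(1+4+2)g/20<g/2$ packets are therefore lost. ∎

### D. The logical permutation

**Proposition 6.** *There is a moderate $W_0$ such that any fixed permutation of $W$ bits stored in blocks can be applied exactly with $(W+W_0)\cdot\mathrm{small}$ gates.*

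*Proof.* Let $D$ be a moderate bound on the number of edges within $R\ell+1$ steps of an edge in Sec. III A. Choose a prime $g$ between $20FD$ and $40FD$, and put $m=g^5|\Gamma|$. We first apply $m$ arbitrary permutations of $V$ to $m$ arrays.

Take $g^5$ disjoint copies of the colors and relations of Sec. III A, and run the procedure of Sec. III B. Guard the edges within $R$ steps of each layer-0 edge. Since $2^{t-1}\ge F$, Lemma 4 shows that every wrong tentative value has an alarm within $R$ steps.

Let $A_0$ be the set of edges that raise alarms. Obtain $A_{s+1}$ from $A_s$ by adding every edge that shares a corner with an edge of $A_s$. Put $A=A_{R\ell}$. Then $A$ contains every edge whose tentative value is wrong. By (D4), every edge of $A$ is within $R\ell+1$ steps of an edge that was faulty during detection.

We compute these sets using Lemma 5, with the colors split into batches of $g^5$.

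1. Heads tell tails about membership in $A_0$.
2. Suppose that both ends of every edge know whether it is in $A_s$. Each end checks whether the edge itself, or an edge sharing a corner at that end, is in $A_s$. The ends exchange these bits and take their OR, which gives membership in $A_{s+1}$.
3. Once $A$ is known, the tail of each layer-0 edge in $A$ sends its data bit again. The head uses this bit in place of the tentative value.

Guard every zone in each of these transmissions. For each zone, also guard the detection edges within $R\ell+1$ steps of its non-auxiliary edges. Inductively, all active edges lie in $A$. Each zone then has fewer than $F$ faulty edges and fewer than $FD\le g/20$ active edges. All transmissions are therefore correct, and so is every delivered data bit.

There are $R+1$ layers and $O(R\ell)$ transmissions, so the cost per data bit is small. Every guarded set has moderate size.

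For a general permutation, set $W_0=mb$, pad to a multiple of $W_0$, and index the bits by $\{1,\dots,m\}\times V$. By König's edge-coloring theorem, the permutation factors into three stages [18]: a permutation of the $m$ bits at each vertex, a permutation of $V$ in each of the $m$ arrays, and another permutation at each vertex. The middle stage was just constructed. The outer stages are local computations, namely Beneš networks [18] of $O(m\log m)$ switches with hard-wired settings. ∎

## IV. Reliable circuits from the logical permutation

Proposition 6 works on large batches of bits, whereas a circuit may be long and narrow. We first treat shallow circuits (Sec. IV A). We use these to check and retry sequential computations (Sec. IV B), and then assemble the whole simulation (Sec. IV C).

### A. Shallow circuits

Combining encoded gates with permutations is a standard step [6,19].

**Lemma 7.** *A circuit of moderate size $W$ and small depth can be evaluated exactly on blocks with $(W+W_0)\cdot\mathrm{small}$ gates.*

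*Proof.* Rewrite the circuit using NAND gates of fan-out at most two. Its size remains $O(W)$ and its depth remains small. Keep an array of all values computed so far. For each layer, permute two copies of this array to align the operands, apply NAND to the blocks, and append the results. ∎

### B. Sequential segments

An *instance of size $w$* is a list of $w$ NAND gates. Each operand is either a given bit or the index of an earlier gate in the list. Its *solution* is the list of gate values.

Looking up $w$ indices in a table of $w$ bits takes a circuit of size $w\,\mathrm{polylog}\,w$ and depth $\mathrm{polylog}\,w$ [20]. Circuits of this size and depth can therefore perform two tasks:

- check a proposed solution;
- form the instance for an interval of the list, given the values of all earlier gates.

Applying the second task recursively to the two halves of the list gives an *evaluator*. This is an ordinary circuit of size $w\,\mathrm{polylog}\,w$ that solves every instance of size $w$.

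Choose a moderate multiple $w_0$ of $b$ with $w_0\ge\max(W_0,2^hb)$. Put $w_i=h^iw_0$ and $w=w_h$, which is also moderate.

**Lemma 8.** *An instance of size $w$ stored in blocks can be solved exactly with $w\cdot\mathrm{small}$ gates.*

*Proof.* We construct solvers for sizes $w_0,\dots,w_h$. Each either returns the correct solution or reports failure. Retrying after a detected error is a standard device, as in interactive coding [21].

Solver 0 reads its instance, runs an unprotected evaluator, writes the result, and checks it by Lemma 7. It fails only if there is a fault in the reading, the evaluator or the writing.

Solver $i+1$ splits its instance into $h$ intervals of size $w_i$ and keeps a pointer to the first unsolved one. In each of $h+1$ rounds it forms the instance for that interval and calls a fresh copy of solver $i$. On success it stores the answer and advances the pointer. Rounds after completion are ignored. All this bookkeeping is shallow and is performed by Lemma 7.

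Solver $i+1$ fails only if at least two of its calls fail. Hence solver $h$ fails only if at least $2^h\ge f$ copies of solver 0 fail. Declare the reading, evaluation and writing gates of all these copies one region. Then solver $h$ succeeds.

For each $i$, the copies of solver $i$ have total instance size
$$(h+1)^{h-i}w_i=(1+1/h)^{h-i}w\le3w .$$
Each copy uses $w_i\cdot\mathrm{small}$ gates apart from its calls. Summing over $i$ gives the claimed cost and shows that the region has moderate size. ∎

### C. Assembling the simulation

*Proof of Proposition 3.* Rewrite the circuit with $O(N)$ NAND gates, so that gates and inputs have fan-out at most two. Load the inputs exactly into blocks by Lemma 9 of Appendix A.

Divide the inputs, followed by the gates in topological order, into padded segments of size $w$. Place the segments at the leaves of a balanced binary tree, which has depth $O(2^h)$. Assign each wire between different segments to their lowest common ancestor. Process the segments from left to right, using Proposition 6 in three places.

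1. Once the values of a segment are known, permute two copies of them so that the wires assigned to each ancestor occupy their own blocks.
2. Once the left subtree of a node is finished, collect that node's blocks. Permute them so that the wires entering each later segment occupy their own blocks.
3. To evaluate a segment of gates, collect its blocks from its ancestors. Permute these bits into the operand positions of its instance, whose other bits are hard-wired, and apply Lemma 8.

Each wire is handled a constant number of times. For each segment and ancestor there is at most one partly filled block, so padding adds $O(2^hb)=O(w)$ bits per segment. The additive term of Proposition 6 contributes $W_0\le w$ per permutation, and there are $O(N/w+1)$ permutations. The total is $(N+w)\cdot\mathrm{small}$ gates.

Finally, read the block containing the answer with $2f-1$ separate gadgets, and declare them one region. Most of them are correct.

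Every region has moderate size. Each is associated with a gadget, an edge in one procedure, a segment, an input batch or the output, so there are at most $N\cdot\mathrm{moderate}$ regions. This proves Proposition 3, and with it the theorem. ∎

## V. Concluding remarks

We have reduced the overhead of fault-tolerant neural computation from a power of $\log N$ to a power of $\log\log N$, apart from the cost of reading the inputs. The result covers arbitrary circuits and any fixed noise strength. It uses neither growing amplitudes nor growing fan-in, and so it also improves the logarithmic bound in von Neumann's Boolean model.

The gain is asymptotic. We have not optimized the exponent $c$, which is large, and the construction does not preserve depth. It makes no claim to biological realism. Whether $O(N+n\log n)$ faulty components always suffice at constant error remains open. In our construction every level of hashing costs at least one operation per wire, so reaching constant overhead would require a further idea.

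## Appendix A: Loading the input

**Lemma 9.** *The $n$ inputs can be placed exactly in blocks using $n\cdot\mathrm{small}+\mathrm{moderate}$ gates, together with input modules of moderate size whose total size is $O(fn)+\mathrm{moderate}$.*

*Proof.* We use the expander decoding of Sipser and Spielman [22]. Let $G=(c''f)^4$ for a large integer constant $c''$. Join each of $G$ bits by 80 independent random edges to a set of $\sqrt G$ parity checks. The probability that some set of $s\le2f$ bits has fewer than $75s$ neighbors is at most
$$\sum_{s\ge1}\Big[G\,2^{80}\big(160f/\sqrt G\big)^5\Big]^s<1 .$$
Fix a graph with no such set. The check values, or *syndrome*, of a word can be computed by $O(G)$ gates.

Suppose that we have the correct syndrome and a word whose error set $S$ has size at most $f$. Flip every bit with more than 40 edges to violated checks.

At least $70|S|$ checks receive exactly one edge from $S$, and these are violated. Hence at most $|S|/4$ errors survive. Any set $U$ of newly created errors with $|U|\le|S|$ satisfies
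$$75(|S|+|U|)\le80|S|+40|U|,$$
so at most $|S|/7$ errors are created. The number of errors is thus halved. After $O(h)$ rounds, each of $O(G)$ gates, none remain.

Divide the inputs into padded batches of $Gb$ bits, and regard a batch as $b$ words of length $G$. Write it into $G$ blocks, each holding one bit of every word. Use $2f-1$ input modules of size $O(Gb)$, each of which computes all $b$ syndromes, and write their outputs into blocks. Declare these modules and all these writing gadgets one region.

Each word then has fewer than $f$ errors, and most copies of its syndrome are correct. A local computation takes the majority of the copies and runs the decoder. Since $f\sqrt G\le G$, the batch costs $Gb\cdot\mathrm{small}$ gates and modules of total size $O(fGb)$. ∎
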